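# Private Second-Order Stationarity in Minimax Optimization Costs the Square of the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (2026) study differentially private (DP) second-order stationary points (SOSP) of the value function in nonconvex–strongly-concave minimax problems. We ask how far the second-order part of their guarantee can be improved. Let $\kappa$ be the condition number and $\rho$ the Hessian-Lipschitz constant of the loss. Let $\tau$ be the error of private mean estimation, which is $\sqrt d/(n\varepsilon)$ for empirical risk and $1/\sqrt n+\sqrt d/(n\varepsilon)$ for population risk.

We prove that every DP algorithm, on some instance, returns a point where the Hessian of the value function has an eigenvalue below $-\tilde\Omega(\min\{1,\rho\kappa^2\tau\})$. The bound places no restriction on computation and no requirement on the gradient. A computationally inefficient algorithm attains it whenever $\rho\kappa\ge\sqrt d$. For empirical risk under pure DP, the optimal rate is $\tilde\Theta(\min\{1,\rho\kappa^2d/(n\varepsilon)\})$ for all $\kappa\ge\log^2 d$. Even without privacy, excluding saddle points takes order $\kappa^4$ samples in fixed dimension, whereas order $\kappa^2$ samples make the gradient small.

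## 1 Introduction

A nonconvex–strongly-concave minimax problem asks for a minimizer of the value function $\Phi(x)=\max_y f(x,y)$. A small gradient does not exclude a saddle point of $\Phi$, so one seeks a point with
$$\|\nabla\Phi(x)\|\le\alpha,\qquad \lambda_{\min}(\nabla^2\Phi(x))\ge-\gamma .$$

In private minimization, the second condition has so far come at no extra cost over the best known first-order rates (Liu and Talwar, 2024). Xu et al. (2026) reach the same conclusion for minimax problems. They take $\gamma=\sqrt{\rho_\Phi\alpha}$, where $\rho_\Phi$ is the Lipschitz constant of $\nabla^2\Phi$, and their rates treat $\kappa$ as a constant. They also avoid estimating $\nabla^2\Phi$, on the grounds that it is very sensitive to the data.

This leaves open whether that sensitivity can be avoided, or whether every algorithm pays for it. Existing private lower bounds (Arora et al., 2023; R. Zhang et al., 2025) cannot decide this, because they concern only the gradient. We show that every algorithm pays, and we find the price.

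**Table 1.** Curvature tolerance $\gamma$, up to logarithms. The loss is 1-Lipschitz and 1-smooth, so $\gamma=1$ is trivial and all entries are capped at 1. The first column suppresses further dependence on $\kappa$.

| Setting | Xu et al. (2026) | Lower bound (this work) | Attained when |
|---|---|---|---|
| Empirical, $(\varepsilon,\delta)$-DP | $\sqrt{\rho_\Phi}\,(\frac{\sqrt d}{n\varepsilon})^{1/3}$ | $\rho\kappa^2\frac{\sqrt d}{n\varepsilon}$ | $\rho\kappa\ge\sqrt d$ |
| Empirical, $\varepsilon$-DP | none | $\rho\kappa^2\frac{d}{n\varepsilon}$ | always |
| Population, $(\varepsilon,\delta)$-DP | $\sqrt{\rho_\Phi}\,(n^{-1/6}+(\frac{\sqrt d}{n\varepsilon})^{1/4})$ | $\rho\kappa^2(\frac1{\sqrt n}+\frac{\sqrt d}{n\varepsilon})$ | $\rho\kappa\ge\sqrt d$ |
| Population, $\varepsilon$-DP | none | $\rho\kappa^2(\frac1{\sqrt n}+\frac{d}{n\varepsilon})$ | $\rho\kappa\ge\sqrt d$ |

We make three contributions.

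1. **A lower bound on curvature alone.** It holds for all private algorithms, once $d$ exceeds a universal constant and $\kappa\ge\log^2d$. In the hard instance, *every* point has gradient norm at most $\sqrt\kappa\,\tau$.
2. **A matching upper bound.** In the regimes of Table 1, the curvature exponents $1/3$, $1/4$ and $1/6$ improve to $1$, $1$ and $1/2$, and cannot improve further.
3. **A separation between the two orders.** In fixed dimension, gradient norm $\tilde O(\kappa\tau)$ is achievable, while the optimal curvature tolerance is $\tilde\Theta(\min\{1,\rho\kappa^2\tau\})$.

## 2 Preliminaries

### 2.1 Differential Privacy

**Definition 1** (Dwork et al., 2006). An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(S)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(S')\in E)+\delta$ for every event $E$ and all datasets $S,S'$ of size $n$ that differ in one record.

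Throughout, $0<\varepsilon\le1$ and $0\le\delta\le1/n$. Put $D=\sqrt d$ if $\delta>0$ and $D=d$ if $\delta=0$. Define
$$
\begin{aligned}
\text{empirical:}&\quad \tau=\frac D{n\varepsilon},&&\bar\tau=\frac d{n\varepsilon};\\
\text{population:}&\quad \tau=\frac1{\sqrt n}+\frac D{n\varepsilon},&&\bar\tau=\sqrt{\frac dn}+\frac d{n\varepsilon}.
\end{aligned}
$$
In every case $1/n\le\tau\le\bar\tau\le\sqrt d\,\tau$.

### 2.2 Second Order Stationary Points for Minimax Optimization

Write $w=(x,y)\in\mathbb R^{d_1}\times\mathcal Y$, where $\mathcal Y\subseteq\mathbb R^{d_2}$ is closed and convex, and let $d=\max\{d_1,d_2\}$. Unmarked norms are Euclidean or operator norms. The loss $F(w;\xi)$ is known to the algorithm.

**Assumption 1.** For some $\kappa,\rho\ge1$, each $F(\cdot;\xi)$ has a $\rho$-Lipschitz Hessian and satisfies
$$\|\nabla F\|\le1,\qquad\|\nabla^2F\|\le1,\qquad\nabla^2_{yy}F\preceq-I/\kappa .$$

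An $M$-Lipschitz, $L$-smooth loss with Hessian-Lipschitz constant $\rho_F$ is brought to this form by passing to $\frac L{M^2}F(\frac MLw;\xi)$. Then $\rho=\max\{1,\rho_FM/L^2\}$, and $\alpha,\gamma$ are measured in units of $M,L$.

For a distribution $P$, let $f_P=\mathbb E_{\xi\sim P}F(\cdot;\xi)$. The target objective $f$ is $f_S$ in the empirical setting. It is $f_{\mathcal D}$ in the population setting, where $S\sim\mathcal D^n$. We write $y_f^*(x)$ for the inner maximizer and $\Phi_f$ for the value function.

**Assumption 2.** The target objective is *regular*: $y_f^*(x)$ is interior to $\mathcal Y$ for every $x$, and $\Phi_f(0)-\inf\Phi_f\le\Delta$ for a known $\Delta\ge1$.

Interiority gives the identity $\nabla_yf(x,y^*(x))=0$, which Xu et al. also use. For a regular $f$, the implicit function theorem and the Schur complement formula give, at $w=(x,y_f^*(x))$,
$$
\nabla\Phi_f(x)=\nabla_xf(w),\qquad v^\top\nabla^2\Phi_f(x)v=\max_{z\in\mathbb R^{d_2}}\,(v,z)^\top\nabla^2f(w)(v,z).\tag{1}
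$$
In particular, $\|\nabla\Phi_f\|\le1$ and $\nabla^2\Phi_f\succeq-I$ everywhere.

## 3 Challenges

In minimization, replacing one record changes the Hessian by at most $2/n$, whatever the value of $\rho$. In a minimax problem it also moves the point $y^*(x)$ at which the Hessian is evaluated.

A heuristic scalar example shows the size of this effect. Take
$$f(x,y)=-\tfrac12\big(y/\sqrt\kappa-x\big)^2+\gamma r^2\cos\big(y/(r\sqrt\kappa)\big)+\bar\xi y,$$
where $\bar\xi$ is the data mean. Its third derivative is bounded by $\rho$ when $r=\gamma/(\rho\kappa^{3/2})$. For small $\gamma$,
$$\Phi''(x)\approx-\gamma\cos\big((x+\sqrt\kappa\,\bar\xi)/r\big).$$
A change of order $\gamma/(\rho\kappa^2)$ in $\bar\xi$ therefore reverses the curvature.

The difficulty is to obtain the dependence on dimension. A sum of scalar copies only forces the algorithm to estimate $\bar\xi$ in $\ell_\infty$, which is cheap for records of bounded Euclidean norm. The usual reduction, which decodes $\bar\xi$ from the output, is also unavailable. Our value function has infinitely many local minima, and the algorithm may return any of them.

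For the upper bound, a single application of the exponential mechanism gives $\gamma=\tilde O(\rho\kappa^2\bar\tau)$. This can be too large by a factor $\sqrt d$. Only the gradient error is amplified by $\rho\kappa^2$, so the gradient must be estimated more accurately than a uniform estimate allows.

## 4 Main Theory

The lower bound is built on the following landscape.

**Lemma 1.** There are universal constants $C_0\ge1$ and $d_0$ with the following property. For $d\ge d_0$, put $p=\lfloor d/1000\rfloor$ and $B=C_0\sqrt{\log d}$. There are smooth maps $H:\mathbb R^p\to\mathbb R$ and $\theta:\mathbb R^d\to\mathbb R^p$ such that:

- (a) $H$, $\theta$ and their derivatives of orders 1, 2 and 3 have norm at most $B$ everywhere.
- (b) $\operatorname{tr}\nabla^2H=-pH$.
- (c) For all $x\in\mathbb R^d$ and $u\in\mathbb R^p$, there is $v$ with $\|v\|\le2$ such that $z=\mathrm D\theta(x)v$ is a unit vector and $z^\top\nabla^2H(u)z\le-H(u)-0.1$.

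The next lemma says that the troughs of $H$ cannot be found after a small shift by the data mean. An *instance* is a dataset or a distribution on the unit ball of $\mathbb R^p$, according to the setting, and $\bar\xi$ is its mean.

**Lemma 2.** For a universal $c_0>0$, and after enlarging $d_0$, let $d\ge d_0$, $\tau\le1$, $0<b\le c_0\tau/\log^2d$ and $\ell=3000B$. There is a random instance with $\|\bar\xi\|\le2b$ such that the output $\hat u\in\mathbb R^p$ of any $(\varepsilon,\delta)$-DP algorithm satisfies
$$\mathbb P\big[H(\hat u+\ell\bar\xi/b)\le-0.07\big]\le1/10 .$$
In the population setting, with $\tau$ replaced by $n^{-1/2}$, this holds for all algorithms, private or not.

We now describe the algorithm. Fix a failure probability $\delta_1\in(0,1)$ and let $\Lambda=\log(3nd\kappa\rho\Delta/(\delta_1\delta))$, omitting $\delta$ if it is zero. The notation $\tilde O$ hides powers of $\Lambda$. For a large universal constant $C$, set
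$$
T=1+\lceil\log_2d\rceil,\quad\eta=C\Lambda^3\tau,\quad\nu=4C\Lambda^3\bar\tau,\quad\lambda=120\kappa\nu,\quad\lambda_0=\frac1{\Delta n^2},
$$
$$
e_1=\nu,\qquad e_{j+1}=2\eta+e_j/2,\qquad r_0=\infty,\qquad r_j=e_j/(2\nu).
$$

The algorithm uses the following objects.

- The domain is $\mathcal W=\{\|x\|\le1/\lambda_0\}\times\mathcal Y$, with the norm $\|w\|_\kappa=\sqrt\kappa\|x\|+\|y\|$. Let $\mathcal N\subset\mathcal W$ be a smallest $1/n$-net in this norm.
- For a function $g$, let $\|g\|_{\mathcal W}=\sup_{\mathcal W}\max\{\|\nabla g\|,\|\nabla^2g\|\}$.
- $\mathcal G$ is the set of all regular objectives $f_P$. It does not depend on the data.
- For $g\in\mathcal G$ and a strongly convex quadratic $R$, fix a global minimizer $x$ of $\Phi_g+R$ and put $w(g,R)=(x,y_g^*(x))$.

**Algorithm 1: Private Recentered Selection**

1. If $\lambda>1$, return $0$.
2. For empirical risk, set $S_0=\dots=S_T=S$. For population risk, take disjoint batches $S_0,\dots,S_T$ of size $\lfloor n/(T+1)\rfloor$.
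3. Fix $w_0\in\mathcal W$ and set $R_0(x)=\frac{\lambda_0}2\|x\|^2$.
4. For $j=1,\dots,T$:
   - Release $\hat G_j=\nabla f_{S_j}(w_{j-1})+\text{noise}$ with $(\frac\varepsilon{2T},\frac\delta T)$-DP. Use Gaussian noise if $\delta>0$ and Laplace noise if $\delta=0$. Round its coordinates to multiples of $1/(nd)$.
   - Let $\mathcal G_j=\{g\in\mathcal G:\|\nabla g(w_{j-1})-\hat G_j\|\le\eta,\ \|w(g,R_{j-1})-w_{j-1}\|_\kappa\le r_{j-1}\}$. If it is empty, return $0$.
   - Draw $w_j=(x_j,y_j)\in\mathcal N$ by the $\frac\varepsilon{2T}$-DP exponential mechanism with cost
   $$q_j(w)=\inf\{\|g-f_{S_0}\|_{\mathcal W}:g\in\mathcal G_j,\ \|w(g,R_{j-1})-w\|_\kappa\le1/n\},$$
   where $\inf\emptyset=\infty$.
   - Set $R_j(x)=R_{j-1}(x)+\frac\lambda2\|x-x_j\|^2$.
5. Return $x_T$.

Algorithm 1 is not computationally efficient. Its purpose is to show that the lower bound is sharp.

### 4.1 Key Idea and Proof Strategy

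**(i) Turn a curvature guarantee into a divergence.** By Lemma 1(c), the Hessian is nearly positive semidefinite only in the troughs of $H$. By (b), the field $\nabla H$ has divergence of order $p$ there, although its norm is at most $B$. Integration by parts shows that a private algorithm cannot make the expected divergence of a bounded field this large. The argument never decodes the mean.

**(ii) Place the landscape in the dual variable.** Stretching $y$ by $\sqrt\kappa$ lets the landscape oscillate $\kappa^{3/2}$ times faster. It also multiplies the effect of the data by $\sqrt\kappa$. The bounded map $\theta$ keeps the loss globally Lipschitz and the maximizer interior.

**(iii) Estimate Hessians uniformly and gradients locally.** A gradient of accuracy $\eta$ at one point, together with Hessians of accuracy $\nu$ everywhere, gives gradients of accuracy $O(\eta+\nu r)$ within distance $r$. This confines a regularized minimizer to a smaller region. After $O(\log d)$ rounds the gradient error is $O(\eta)$.

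### 4.2 SOSP with Empirical Loss

**Theorem 1.** Let $\tau=D/(n\varepsilon)$ and $\bar\tau=d/(n\varepsilon)$. There is a universal $c>0$ such that the following hold.

**(a) Lower bound.** Let $d\ge d_0$, $\kappa\ge\log^2d$, $\rho\ge1$ and $\tau\le1$. There is a loss satisfying Assumption 1 with the following property. For every $(\varepsilon,\delta)$-DP algorithm there is a dataset, regular with $\Delta=1$, on which the output $\hat x$ satisfies
$$\lambda_{\min}\big(\nabla^2\Phi(\hat x)\big)<-\frac{c\,\min\{1,\rho\kappa^2\tau\}}{\log^4d}$$
with probability at least $9/10$. On this dataset, $\sup_x\|\nabla\Phi(x)\|\le\sqrt\kappa\,\tau$.

**(b) Upper bound.** Under Assumption 1, Algorithm 1 is $(\varepsilon,\delta)$-DP. If Assumption 2 also holds, then with probability at least $1-\delta_1$,
$$\lambda_{\min}\big(\nabla^2\Phi(\hat x)\big)\ge-\tilde O\big(\rho\kappa^2\tau+\kappa\bar\tau\big).$$
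If $\lambda\le1$, then on the same event $\|\nabla\Phi(\hat x)\|=\tilde O(\kappa\tau+\sqrt\kappa\,\bar\tau)$.

The two curvature bounds agree up to logarithms when $\rho\kappa\ge\sqrt d$. If $\delta=0$, then $\bar\tau=\tau$, and they agree throughout the range of (a).

**Remark 1.** Part (a) does not contradict rates that treat $\kappa$ as a constant. It shows when their second-order conclusion can first be informative. Up to logarithms, no method improves on the trivial bound $\nabla^2\Phi\succeq-I$ until $n\gtrsim\rho\kappa^2\sqrt d/\varepsilon$.

### 4.3 SOSP with Population Loss

**Theorem 2.** Both parts of Theorem 1 hold for the population value function, with a distribution in place of the dataset and with
$$\tau=\frac1{\sqrt n}+\frac D{n\varepsilon},\qquad\bar\tau=\sqrt{\frac dn}+\frac d{n\varepsilon}.$$
With $\tau=n^{-1/2}$, part (a) holds for every algorithm, private or not.

Consequently, in the range of part (a), if $\rho\kappa\ge\sqrt d$ and $\gamma<c/\log^4d$, the sample size needed for curvature tolerance $\gamma$ is
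$$\tilde\Theta\Big(\frac{\rho^2\kappa^4}{\gamma^2}+\frac{\rho\kappa^2D}{\varepsilon\gamma}\Big).$$

**Remark 2.** Fix $d\ge d_0$ and $\rho=\varepsilon=1$. Take $n=\lceil\kappa^3\rceil$ and $\delta=1/n^2$, and let $\kappa\to\infty$. By part (b), the gradient norm can be driven to zero on every instance with $\Delta=1$. By part (a), the achievable curvature tolerance stays bounded away from zero, even without privacy.

## 5 Conclusion

When $\rho\kappa\ge\sqrt d$, the optimal curvature tolerance in private minimax optimization is $\rho\kappa^2$ times the error of mean estimation, up to logarithms and the trivial cap. Two questions remain open. The first is whether the term $\kappa\bar\tau$ is necessary when $\rho\kappa<\sqrt d$. The second is whether the optimal rate can be reached in polynomial time.

## Impact Statement

This work is theoretical. It gives sample sizes below which no training method can guarantee to avoid saddle points under the stated assumptions.

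## Appendix A. Related Work

**SOSP for Minimax Optimization.** Luo et al. (2022) apply cubic regularization to $\Phi$, using $\rho_\Phi=O(\rho\kappa^3)$. Zhou et al. (2026) show that $\rho\kappa^{3/2}$ governs the deterministic second-order oracle complexity, and Zhou (2026) exploits a $\sqrt\kappa$ amplification of dual noise. Our instance combines these two scalings. Their lower bounds count oracle calls, whereas ours allow complete access to every sampled loss.

**DP Minimax.** R. Zhang et al. (2025) prove a gradient lower bound of order $\sqrt d/(n\varepsilon)$ for constant $\kappa$. Lowy and Liu (2025) give first-order upper bounds for private bilevel problems. Without privacy, S. Zhang et al. (2024) show that $\tilde O(d\kappa^2/\alpha^2)$ samples suffice for gradient norm $\alpha$. The closest work is Xu et al. (2026), whose setting we adopt.

**DP SOSP.** Upper bounds for minimization appear in Ganesh et al. (2023), Lowy et al. (2024), and Liu and Talwar (2024). These works tie $\gamma$ to $\sqrt\alpha$ and prove no lower bound on $\gamma$ itself.

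**Techniques.** The link between the height of a Gaussian field and its Hessian spectrum is known from Fyodorov (2004) and Bray and Dean (2007). The net argument for Lemma 1(a) resembles the bound on overlaps with product states in Gross et al. (2009).

Lemma 2 adapts the van Trees argument (Gill and Levit, 1995), fingerprinting and the score attack (Bun et al., 2014; Cai et al., 2023), and packing (Hardt and Talwar, 2010).

Algorithm 1 draws on inverse sensitivity (Asi and Duchi, 2020), warm starts (Lowy et al., 2024), localization (Feldman et al., 2020), and recursive regularization (Allen-Zhu, 2018).

## Appendix B. Proof

We prove Theorems 1 and 2 together. In B.1–B.3, $o(1)$ denotes a quantity that tends to zero as $d\to\infty$, uniformly in all other parameters. We take $d_0$ large enough throughout.

### B.1 Proof of Lemma 1

For $x\in\mathbb R^m$, let $\Psi(x)=\bigotimes_{i=1}^m(\cos x_i,\sin x_i)\in\mathbb R^{2^m}$. Three facts follow from this formula.

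- The mixed derivatives $\partial_I\Psi(x)$, for $I\subseteq[m]$, are orthonormal.
- Differentiating in $x_i$ is the same as shifting $x_i$ by $\pi/2$. In particular, $\partial_i^2\Psi=-\Psi$.
- $\langle\Psi(x),\Psi(x')\rangle=\mathbb E\cos\langle\sigma,x-x'\rangle$ for $\sigma$ uniform on $\{\pm1\}^m$.

By the last fact, Hölder's inequality and the Rademacher moment bound, unit vectors $v_1,\dots,v_j$ with $j\le3$ satisfy
$$\|\partial_{v_1}\cdots\partial_{v_j}\Psi\|^2=\mathbb E\prod_{l=1}^j\langle\sigma,v_l\rangle^2\le15 .$$

Define $H(u)=p^{-1/2}\langle g,\Psi(u)\rangle$ and $\theta(x)=d^{-1/2}\Gamma\Psi(x)$, where $g\in\mathbb R^{2^p}$ and $\Gamma\in\mathbb R^{p\times2^d}$ have independent standard Gaussian entries. Property (b) always holds. We show that (a) and (c) hold with probability $1-o(1)$.

*Property (a).* For $0\le j\le3$ and unit vectors $a,v_1,\dots,v_j$, let $G(x)=\langle a,\mathrm D^j\theta(x)[v_1,\dots,v_j]\rangle$. Each value of $G$ is a centered Gaussian of variance at most $15/d$.

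The shift property gives $|G(x)-G(x')|\le\|x-x'\|_1\sup|G|$. Hence $\sup|G|$ is at most twice its maximum over a grid of spacing at most $1/d$ in $[0,2\pi]^d$. Restricting each unit vector to a $1/2$-net costs another factor 2 per vector.

This leaves $e^{O(d\log d)}$ Gaussians, whose maximum is $O(\sqrt{\log d})$ with probability $1-o(1)$. The same argument applies to $H$, since $p=\Theta(d)$.

*Property (c).* Put $W(u)=\nabla^2H(u)+H(u)I$ and $J(x)=\mathrm D\theta(x)$. At a fixed point, $W$ has zero diagonal and independent $N(0,1/p)$ entries above it. The $p\times d$ matrix $J$ has independent $N(0,1/d)$ entries. Direct computation gives
$$
\mathbb E\operatorname{tr}W^2=p-1,\qquad\mathbb E\operatorname{tr}W^4=\frac{(p-1)(2p-1)}p,\qquad\mathbb E\|JJ^\top-I\|_F^2=\frac{p(p+1)}d .
$$
With $\sigma_i$ denoting singular values, consider
$$
\phi_1=\frac1p\sum_i|\lambda_i(W)|,\qquad\phi_2=\frac{\|W\|_F}{\sqrt p},\qquad\phi_3=\Big(\frac1p\sum_{i=1}^p(\sigma_i(J)-1)^2\Big)^{1/2}.
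$$
Hölder's inequality gives
$$\mathbb E\phi_1\ge\frac{(\mathbb E\operatorname{tr}W^2)^{3/2}}{p\,(\mathbb E\operatorname{tr}W^4)^{1/2}}\ge\frac{p-1}{p\sqrt2}\ge0.7 .$$
Also $\mathbb E\phi_2\le1$. Since $|\sigma-1|\le|\sigma^2-1|$ for $\sigma\ge0$, we have $\mathbb E\phi_3\le\sqrt{(p+1)/d}\le0.04$.

Each $\phi_i$ is $p^{-1/2}$-Lipschitz in the Frobenius norm. It is therefore $O(1/p)$-Lipschitz in the underlying standard Gaussians. By Lemma 6(i), it deviates from its mean by more than $0.01$ with probability $e^{-\Omega(p^2)}$.

Under (a), each $\phi_i$ is $2B$-Lipschitz in $u$ or $x$. A grid of $e^{O(d\log d)}$ points therefore approximates it within $0.01$. A union bound shows that, with probability $1-o(1)$, at *all* $u$ and $x$,
$$\phi_1\ge0.68,\qquad\phi_2\le1.02,\qquad\phi_3\le0.06 .$$

Since $\operatorname{tr}W=0$, the negative eigenvalues of $W$ have total magnitude at least $0.34p$. If $N$ of them lie below $-0.1$, Cauchy–Schwarz gives $0.34p\le0.1p+1.02\sqrt{Np}$. Hence $N>0.05p$. On the other hand, at most $4(0.06)^2p<0.02p$ singular values of $J$ lie below $1/2$.

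The span of those $N$ eigenvectors therefore meets the span of the left singular vectors with singular value at least $1/2$ in a nonzero subspace. A unit vector $z$ in this subspace has $z^\top Wz\le-0.1$ and equals $Jv$ for some $\|v\|\le2$. ∎

### B.2 Proof of Lemma 2

**Step 1: a divergence bound.** Let $1\le m\le n$ and $0<a\le1/2$. Draw $t\in[-a,a]^p$ from the density
$$\varphi(t)=\prod_j\frac1a\cos^2\frac{\pi t_j}{2a}.$$
Given $t$, draw $z_1,\dots,z_m\in\{\pm1\}^p$ independently, each with independent coordinates and mean $t$. Let $\hat u$ be computed from $z_1,\dots,z_m$. Suppose that
$$a\le m^{-1/2},\qquad\text{or}\qquad \hat u\text{ is }(\varepsilon,\delta)\text{-DP and }a\le\sqrt p/(m\varepsilon).\tag{2}$$
We claim that every field $V(\hat u,t)\in\mathbb R^p$ with $\|V\|\le1$ and bounded continuous $t$-derivative satisfies
$$\mathbb E\operatorname{div}_tV\le8\sqrt p/a.\tag{3}$$

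Let $s_i$ be the score of $z_i$, with coordinates $z_{ij}/(1+t_jz_{ij})$. Given $t$, these coordinates are independent and centered. They are bounded by 2 and have variance at most $4/3$. Since $\varphi$ vanishes on the boundary, integration by parts gives
$$\mathbb E\operatorname{div}_tV=-\mathbb E\langle V,\nabla\log\varphi\rangle-\sum_{i=1}^m\mathbb E\langle V,s_i\rangle .$$
The first term is at most $\pi\sqrt p/a$, because $\mathbb E\|\nabla\log\varphi\|^2=\pi^2p/a^2$. In the first case of (2), the second term is at most $\mathbb E\|\sum_is_i\|\le2\sqrt{mp}\le2\sqrt p/a$.

In the second case, let $\hat u'$ be the output after $z_i$ is replaced by a fresh copy. Put
$$X=-\langle V(\hat u,t),s_i\rangle,\qquad X'=-\langle V(\hat u',t),s_i\rangle .$$
Both are bounded by $2\sqrt p$. Given $t$, the output $\hat u'$ is independent of $s_i$, so $\mathbb EX'=0$ and $\mathbb E|X'|\le\sqrt{4/3}$. Condition on $t$ and both datasets, and integrate the DP inequality over the tails of the positive and negative parts. This yields
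$$\mathbb EX\le\mathbb EX'+(e^\varepsilon-1)\mathbb E|X'|+4\delta\sqrt p\le2\varepsilon+4\delta\sqrt p .$$
The sum over $i$ is at most $2m\varepsilon+4\sqrt p\le4\sqrt p/a$. This proves (3).

**Step 2: application to $H$.** Let $U=\hat u+\ell t/(a\sqrt p)$. Choose a $C^1$ function $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,-0.06]$, vanishes on $[0,\infty)$, and has $|\chi'|\le25$. Take $V=\chi(H(U))\nabla H(U)/B$. By Lemma 1(a) and (b),
$$
\operatorname{div}_tV=\frac{3000}{a\sqrt p}\Big(-pH\chi(H)+\chi'(H)\|\nabla H\|^2\Big)\ge\frac{3000}{a\sqrt p}\Big(0.06\,p\,\mathbf 1_{H(U)\le-0.06}-25B^2\Big).
$$
Together with (3), this gives
$$\mathbb P[H(U)\le-0.06]\le0.045+o(1).\tag{4}$$

**Step 3: approximate privacy and sampling error.** For population risk, suppose $b\le\max\{n^{-1/2},\sqrt p/(n\varepsilon)\}$. For small $c_0$, this always holds when $\delta>0$. Take $m=n$, $a=b$ and $\xi_i=z_i/\sqrt p$. Then $\bar\xi=t/\sqrt p$ and $U=\hat u+\ell\bar\xi/b$, so (4) proves the lemma. Privacy is not used when $b\le n^{-1/2}$.

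For empirical risk with $\delta>0$, take $a=1/2$ and $m=\lfloor\sqrt p/\varepsilon\rfloor$. Then (2) holds, and $m\le n$ because $\tau\le1$. Set
$$\xi_i=\frac{2bn}{m\sqrt p}\,z_i\quad(i\le m),\qquad\xi_i=0\quad(i>m).$$
For small $c_0$ we have $\|\xi_i\|\le1$, and always $\|\bar\xi\|\le2b$. With $\bar z=\frac1m\sum_iz_i$,
$$\mathbb E\big|H(\hat u+\ell\bar\xi/b)-H(U)\big|\le\frac{2B\ell}{\sqrt p}\,\mathbb E\|\bar z-t\|\le\frac{2B\ell}{\sqrt m}=o(1).$$
Markov's inequality and (4) prove the lemma in this case.

**Step 4: pure privacy.** In the remaining cases, $\delta=0$ and $nb\varepsilon\le2c_0d/\log^2d$. Draw $t$ uniformly from $[-1,1]^p$. We construct an instance with mean $\bar\xi=bt/\sqrt p$.

- For empirical risk, use $m=\lceil nb\rceil$ copies of $n\bar\xi/m$ and $n-m$ zeros.
- For population risk, let $\xi=t/\sqrt p$ with probability $b$, and $\xi=0$ otherwise.

By group privacy, the law of $\hat u$ given $t$ is at most $e^{2nb\varepsilon+1}$ times its law on the all-zero dataset. In the population case this uses $(1+b(e^\varepsilon-1))^n\le e^{2nb\varepsilon}$.

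Now fix $u$. The product form of $\Psi$ and the symmetry of $t$ give
$$\big|\mathbb E H(u+\ell t/\sqrt p)\big|=|H(u)|\,\big(\mathbb E\cos(\ell t_1/\sqrt p)\big)^p\le Be^{-\Omega(\ell^2)}=o(1).$$
The uniform law on the cube is a 1-Lipschitz image of the standard Gaussian law. By Lemma 6(i),
$$\mathbb P\big[H(u+\ell t/\sqrt p)\le-0.07\big]\le e^{-\Omega(p/(B\ell)^2)}\le e^{-c_1d/\log^2d}$$
for a universal $c_1>0$. The probability in the lemma is therefore at most $\exp(1+(4c_0-c_1)d/\log^2d)$. This is $o(1)$ when $c_0\le c_1/8$. ∎

### B.3 Proof of the Lower Bounds

Set $k=\kappa/22$, $\bar\theta=\theta/B$, and
$$
b=\min\Big\{\frac{c_0\tau}{\log^2d},\frac1{\rho k^2}\Big\},\qquad r=\frac{\sqrt k\,b}\ell,\qquad\beta=\frac{\rho k^{3/2}r}B=\frac{\rho k^2b}{3000B^2}\le\frac1{3000B^2}.
$$
Take $d_1=d$, $d_2=p$ and $\mathcal Y=\{\|y\|\le3\sqrt k\}$. For $\|\xi\|\le1$, define
$$
F(x,y;\xi)=\frac1{11}\left[-\frac12\Big\|\frac y{\sqrt k}-\bar\theta(x)\Big\|^2+\beta r^2H\Big(\frac y{r\sqrt k}\Big)+\langle\xi,y\rangle\right].
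$$

**Assumption 1 holds.** Let $\omega=y/\sqrt k-\bar\theta(x)$. Then $\|\omega\|\le4$, $\|\mathrm D\omega\|\le2$, and $\|\mathrm D^2\omega\|,\|\mathrm D^3\omega\|\le1$. The first three derivatives of $\frac12\|\omega\|^2$ are therefore bounded by $8$, $8$ and $10$. Those of the $H$ term are bounded by
$$\frac{\beta rB}{\sqrt k}\le1,\qquad\frac{\beta B}k\le\frac1{2k},\qquad\frac{\beta B}{rk^{3/2}}=\rho .$$
Hence $\|\nabla F\|\le1$, $\|\nabla^2F\|\le1$ and $\|\mathrm D^3F\|\le(10+\rho)/11\le\rho$. Also $\nabla_{yy}^2F\preceq-I/(22k)=-I/\kappa$.

**Assumption 2 holds.** Consider an instance with $\|\bar\xi\|\le2b$. Its objective is $f=F(\cdot;\bar\xi)$. Let $y$ maximize $f(x,\cdot)$ over all of $\mathbb R^p$, and put
$$u=\frac y{r\sqrt k},\qquad u_0=\frac{\bar\theta(x)+\sqrt k\,\bar\xi}r=\frac{\bar\theta(x)}r+\frac{\ell\bar\xi}b .$$
Completing the square shows that $u$ maximizes $\beta H(u)-\frac12\|u-u_0\|^2$. Consequently,
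$$H(u)\ge H(u_0),\qquad\omega=\sqrt k\,\bar\xi+\beta r\nabla H(u),\qquad\|\omega\|\le3\sqrt k\,b.\tag{5}$$
Since $\sqrt k\,b\le k^{-3/2}\le1/4$, we have $\|y\|\le2\sqrt k$. Thus $y=y^*(x)$ is interior.

At this point, each of the three terms of $11F$ is at most 1 in magnitude. So $|\Phi|\le3/11$, and $\Delta=1$ is valid. Moreover, $\|\nabla\Phi(x)\|\le\|\omega\|/11\le\sqrt\kappa\,\tau$ for every $x$.

**Small negative curvature forces a trough.** Take $v$ and $z$ from Lemma 1(c) for the pair $(x,u)$. Put $\zeta=\mathrm D\bar\theta(x)v=z/B$ and $A=\beta\nabla^2H(u)$. Then $\|A\|\le1/2$ and $\|A\zeta\|\le\beta$. In (1), write the dual direction as $\sqrt k(\zeta+s)$. We obtain
$$
\begin{aligned}
11\,v^\top\nabla^2\Phi(x)v&=\max_s\big\{(\zeta+s)^\top A(\zeta+s)-\|s\|^2\big\}+\langle\omega,\mathrm D^2\bar\theta(x)[v,v]\rangle\\
&\le\zeta^\top A\zeta+2\|A\zeta\|^2+4\|\omega\|\\
&\le\frac\beta{B^2}\big(-H(u)-0.1\big)+2\beta^2+12\sqrt k\,b .
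\end{aligned}
$$
Here $2\beta^2\le0.01\beta/B^2$. Since $\kappa\ge\log^2d$, we also have
$$12\sqrt k\,b=\frac{36000B^4}{\rho k^{3/2}}\cdot\frac\beta{B^2}\le0.01\frac\beta{B^2}.$$
Using (5), we conclude that
$$11\,v^\top\nabla^2\Phi(x)v\le\frac\beta{B^2}\big(-H(u_0)-0.08\big).$$
Let $\gamma=\beta/(4400B^2)$. If $\nabla^2\Phi(x)\succeq-\gamma I$, the left side is at least $-44\gamma=-0.01\beta/B^2$. Hence $H(u_0)\le-0.07$.

**Conclusion.** Given an algorithm with output $\hat x$, apply Lemma 2 to its post-processing $\hat u=\bar\theta(\hat x)/r$. Averaged over the random instance, the event $\nabla^2\Phi(\hat x)\succeq-\gamma I$ has probability at most $1/10$. The same bound therefore holds for some fixed instance. Finally,
$$\gamma=\frac{\rho k^2b}{3000\cdot4400\,B^4}\ge\frac{c\min\{1,\rho\kappa^2\tau\}}{\log^4d}.\qquad∎$$

### B.4 Proof of the Upper Bounds

For a regular $f$, strong concavity gives
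$$
\|y-y_f^*(x)\|\le\kappa\|\nabla_yf(x,y)\|,\qquad\Phi_f(x)\le f(x,y)+\frac\kappa2\|\nabla_yf(x,y)\|^2.\tag{6}
$$
Assumption 1 also implies $\operatorname{diam}\mathcal Y\le2\kappa$, so $\log|\mathcal N|=O(d\Lambda)$.

**Lemma 3 (stability of curvature).** Let $f,g\in\mathcal G$ and $w'=(x',y_g^*(x'))$. Suppose that
$$\|\nabla(f-g)(w')\|\le e,\qquad\|\nabla^2(f-g)(w')\|\le\nu,\qquad\nabla^2\Phi_g(x')\succeq-\gamma'I,$$
where $\gamma'\ge0$. Then every $x$ with $\|x-x'\|\le e$ satisfies
$$\|\nabla\Phi_f(x)-\nabla\Phi_g(x')\|\le4\kappa e,\qquad\nabla^2\Phi_f(x)\succeq-(\gamma'+2\kappa\nu+6\rho\kappa^2e)I .$$

*Proof.* Let $w=(x,y_f^*(x))$. We have $\|\nabla_yf(x,y_g^*(x'))\|\le2e$, so (6) gives $\|w-w'\|\le3\kappa e$. This proves the gradient bound, and also
$$\|\nabla^2f(w)-\nabla^2g(w')\|\le\nu+3\rho\kappa e .$$

Fix a unit vector $v$. Let $Q(z)=(v,z)^\top\nabla^2g(w')(v,z)$, with maximizer $z^*$. We claim that some $z$ with $\|z\|^2\le\kappa$ has $Q(z)\ge-\gamma'$.

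If $\|z^*\|^2\le\kappa$, take $z=z^*$ and use (1). Otherwise take $z=tz^*$ with $t=\sqrt\kappa/\|z^*\|<1$. Then
$$Q(tz^*)=Q(0)+(2t-t^2)\,z^{*\top}\big(-\nabla^2_{yy}g(w')\big)z^*\ge-1+t^2\|z^*\|^2/\kappa=0 .$$
Insert this $z$ into (1) for $f$, and use $\|(v,z)\|^2\le2\kappa$. ∎

**Lemma 4 (localization).** Let $f,g\in\mathcal G$, let $R$ be a strongly convex quadratic, and let $0<\lambda\le1$. Put
$$w'=w(g,R),\qquad w^\circ=w\big(f,R+\tfrac\lambda2\|\cdot-\bar x\|^2\big).$$
Suppose $s>0$ satisfies $\lambda\|\bar x-x'\|\le s$, and $\|\nabla(f-g)\|\le s$ on the segment from $w'$ to $w^\circ$. Then $\|w^\circ-w'\|_\kappa\le30\kappa s/\lambda$.

*Proof.* Write $w^\circ-w'=(u,v)$, and consider
$$\langle\nabla_xf(w^\circ)-\nabla_xf(w'),u\rangle-\langle\nabla_yf(w^\circ)-\nabla_yf(w'),v\rangle .$$
When the Hessian is integrated along the segment, the mixed terms cancel. This expression is thus at least $\|v\|^2/\kappa-\|u\|^2$. The first-order conditions at $w'$ and $w^\circ$, together with convexity of $R$, bound it above by $2s\|u\|+s\|v\|$.

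Using $s\|v\|\le\|v\|^2/(2\kappa)+\kappa s^2/2$, we get $\|v\|^2\le2\kappa(\|u\|+s)^2+\kappa^2s^2$. Hence
$$\|v\|\le2\sqrt\kappa\|u\|+3\kappa s.\tag{7}$$

Global optimality of $x^\circ$ and of $x'$, combined with (6), gives
$$
\begin{aligned}
f(w^\circ)+R(x^\circ)+\tfrac\lambda2\|u\|^2-s\|u\|&\le f(w')+R(x')+\kappa s^2/2,\\
g(w')+R(x')&\le g(w^\circ)+R(x^\circ)+\kappa s^2/2 .
\end{aligned}
$$
Add these inequalities. The function $f-g$ is $s$-Lipschitz on the segment, so (7) yields
$$\tfrac\lambda2\|u\|^2\le s(2\|u\|+\|v\|)+\kappa s^2\le4\sqrt\kappa\,s\|u\|+4\kappa s^2 .$$
Since $\lambda\le1$, this implies $\|u\|\le9\sqrt\kappa\,s/\lambda$. Combining this with (7) proves the claim. ∎

**Privacy proof.** Given the earlier releases, $\mathcal G_j$ and the set of net points with finite cost do not depend on the data. By the triangle inequality, each finite cost has sensitivity at most $2/|S_0|$. Each gradient has Euclidean sensitivity at most $2/|S_j|$. Lemma 5 and composition over the $2T$ releases give $(\varepsilon,\delta)$-DP.

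**Utility proof.** If $\lambda>1$, the curvature claim follows from $\nabla^2\Phi\succeq-I$, because $\lambda=\tilde O(\kappa\bar\tau)$. Assume now that $\lambda\le1$. Then $\nu\le1/120$, and every batch has size $\Omega(n/T)$.

*Good event.* For $C$ large enough, the following hold for all $j$ with probability at least $1-\delta_1$:
$$
\|\hat G_j-\nabla f(w_{j-1})\|\le\eta,\qquad\|f_{S_0}-f\|_{\mathcal W}\le\nu/4,\qquad q_j(w_j)\le\min_{\mathcal N}q_j+\nu/4.\tag{8}
$$
Indeed, by Lemma 5, the gradient noise and rounding contribute $O(\Lambda^3D/(n\varepsilon))$. The exponential mechanism loses $O(\Lambda^3d/(n\varepsilon))$. There is no other error in the empirical setting. In the population setting, $w_{j-1}$ is independent of $S_j$, so Lemma 6(ii) and (iii) bound the sampling errors.

*All relevant points lie in $\mathcal W$.* A minimizer $x$ of $\Phi_g+R_j$, for any $g\in\mathcal G$, satisfies
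$$\Big\|(\lambda_0+j\lambda)x-\lambda\sum_{i=1}^jx_i\Big\|=\|\nabla\Phi_g(x)\|\le1 .$$
Since every $\|x_i\|\le1/\lambda_0$, it follows that $\|x\|\le1/\lambda_0$.

*Induction.* Note that $1/n\le4\eta\le e_j\le\nu$ for all $j$. We show that $f\in\mathcal G_j$ for every $j$. This holds for $j=1$ by (8), since $r_0=\infty$.

Suppose $f\in\mathcal G_j$. Then $\min q_j\le\nu/4$, so $q_j(w_j)\le\nu/2$. Hence there is $g_j\in\mathcal G_j$ such that, with $w_j'=w(g_j,R_{j-1})$,
$$\|g_j-f\|_{\mathcal W}\le\nu,\qquad\|w_j'-w_j\|_\kappa\le1/n .$$
Moreover,
$$\|\nabla(f-g_j)(w_j')\|\le e_j.\tag{9}$$
For $j=1$ this holds because $e_1=\nu$. For $j>1$, the two gradients differ by at most $2\eta$ at $w_{j-1}$. They therefore differ by at most $2\eta+\nu r_{j-1}=e_j$ at $w_j'$.

Let $h=\|w(f,R_j)-w_j'\|_\kappa$. Lemma 4 applies with $R=R_{j-1}$, $\bar x=x_j$ and $s=e_j+\nu h$. Since $\lambda=120\kappa\nu$, it gives $h\le(e_j+\nu h)/(4\nu)$, that is, $h\le e_j/(3\nu)$. Thus
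$$\|w(f,R_j)-w_j\|_\kappa\le\frac{e_j}{3\nu}+\frac1n\le r_j .$$
Together with (8), this shows that $f\in\mathcal G_{j+1}$.

*Curvature of the output.* Since $\nu\le4\sqrt d\,\eta$, we have $e_T\le4\eta+2^{1-T}\nu\le8\eta$. The point $x_T'$ minimizes $\Phi_{g_T}+R_{T-1}$, so $\nabla^2\Phi_{g_T}(x_T')\succeq-T\lambda I$. Lemma 3 and (9) give
$$\lambda_{\min}\big(\nabla^2\Phi_f(x_T)\big)\ge-\big(T\lambda+2\kappa\nu+48\rho\kappa^2\eta\big)=-\tilde O\big(\rho\kappa^2\tau+\kappa\bar\tau\big).$$

*Gradient of the output.* For $j\ge1$ we have $r_j\le1/2$, so $\|x_{j+1}-x_j\|\le1/\sqrt\kappa$. Regularity of $g_1$ gives $\lambda_0\|x_1'\|\le\sqrt{2\Delta\lambda_0}=\sqrt2/n$. Therefore
$$\|\nabla\Phi_{g_T}(x_T')\|=\|\nabla R_{T-1}(x_T')\|=O\big(T/n+T^2\lambda/\sqrt\kappa\big).$$
By Lemma 3,
$$\|\nabla\Phi_f(x_T)\|=O\big(\kappa\eta+T^2\sqrt\kappa\,\nu\big)=\tilde O\big(\kappa\tau+\sqrt\kappa\,\bar\tau\big).\qquad∎$$

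## Appendix C. Auxiliary Lemmas

**Lemma 5** (McSherry and Talwar, 2007; Dwork and Roth, 2014). Let $0<\varepsilon'<1$.

- (i) Suppose a statistic in $\mathbb R^m$ has Euclidean sensitivity $s$. Adding $N(0,2s^2\log(1.25/\delta')\,\varepsilon'^{-2}I)$ noise is $(\varepsilon',\delta')$-DP. Adding independent Laplace noise of scale $s\sqrt m/\varepsilon'$ to each coordinate is $\varepsilon'$-DP.
- (ii) Suppose a cost $q$ on a finite set $\mathcal N$ has sensitivity $s$. Sampling with weights $e^{-\varepsilon'q/(2s)}$ is $\varepsilon'$-DP. With probability at least $1-\delta_2$, the sampled cost is at most $\min q+(2s/\varepsilon')\log(|\mathcal N|/\delta_2)$.
- (iii) Privacy parameters add under adaptive composition.

**Lemma 6.** In (ii) and (iii), suppose Assumption 1 holds and $S'\sim\mathcal D^m$ with $m\le n$.

- (i) If $h$ is $K$-Lipschitz and $g$ is standard Gaussian, then $\mathbb P[h(g)-\mathbb Eh(g)\ge s]\le e^{-s^2/(2K^2)}$ for $s\ge0$.
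- (ii) For a fixed $w$, with probability at least $1-\delta_2$,
$$\|\nabla f_{S'}(w)-\nabla f_{\mathcal D}(w)\|\le\big(1+\sqrt{2\log(1/\delta_2)}\big)/\sqrt m .$$
- (iii) With probability at least $1-\delta_1/3$, $\|f_{S'}-f_{\mathcal D}\|_{\mathcal W}=O(\sqrt{d\Lambda/m})$.

*Proof.* Part (i) is Gaussian concentration (Boucheron et al., 2013, Theorem 5.6).

In (ii), the norm has expectation at most $m^{-1/2}$ and bounded differences $2/m$. McDiarmid's inequality gives the claim.

For (iii), take a Euclidean $1/(\rho n)$-net of $\mathcal W$ and a $1/4$-net of the unit sphere. There are $e^{O(d\Lambda)}$ pairs $(w,v)$. For each pair, apply Hoeffding's inequality to $\langle v,\nabla F(w;\xi)\rangle$ and $v^\top\nabla^2F(w;\xi)v$, both of which lie in $[-1,1]$, and take a union bound. Passing to all unit vectors costs a factor 2. Passing to all of $\mathcal W$ adds at most $2/n$. ∎
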